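# s-ID with Latent Variables: Complete Conditions and a Hardness Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The s-ID problem asks whether a causal effect in a sub-population is determined by data from that sub-population. It has been solved for fully observed causal graphs, but for graphs with latent variables the known algorithm has only been proved sound. We give necessary and sufficient conditions, on every acyclic directed mixed graph, for an effect to be a differentiable function of the data. This notion covers every formula that do-calculus can produce. The conditions can be checked in polynomial time, and they allow conditional effects and experiments within the sub-population. On a class of graphs strictly larger than the fully observed ones, they characterize s-identifiability itself. On general graphs they do not: we exhibit an effect that is identified as the value of a zero-sum game, but by no differentiable formula. Finally, we prove that deciding s-identifiability with latent variables is NP-hard.

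## 1 Introduction

Many studies observe only the units that pass a selection step, such as admission to a hospital. Write $S=1$ for the event of being selected and $\mathbf V$ for the measured variables. The study then reveals $P^s(\mathbf V)=P(\mathbf V\mid S=1)$. A natural target is $P^s_{\mathbf X}(\mathbf Y)=P_{\mathbf X}(\mathbf Y\mid S=1)$, the distribution of the outcomes $\mathbf Y$ among the selected units after an intervention on $\mathbf X$.

**Identifiability without latent variables.** Abouei, Mokhtarian, and Kiyavash (2024) call this effect *s-ID* if it is determined by the causal graph and a positive distribution $P^s(\mathbf V)$. Their main theorem characterizes s-ID effects by a $d$-separation condition when the graph is a DAG and every variable is observed.

**Identifiability with latent variables.** Abouei, Mokhtarian, Kiyavash, and Grossglauser (2024) allow hidden confounding. They show that a separation condition, together with the absence of a structure called an *s-Hedge*, is sufficient. They leave open whether this test is complete.

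**An example.** Consider the graph

$$
W\to X\leftarrow M,\quad X\to Y,\quad A_1\to S\leftarrow A_2,\quad
Y\leftrightarrow W\leftrightarrow A_1\leftrightarrow M\leftrightarrow A_2\leftrightarrow X. \tag{1}
$$

It contains an s-Hedge. Suppose that we guess the population distributions of $A_1$ and $A_2$, reweight the data accordingly, and adjust for $W$ and $M$. The answer is correct as soon as *one* of the two guesses is correct.

Now take two models that fit the same data. Guess the distribution of $A_1$ from the first and that of $A_2$ from the second. The answer is then correct for both models, so the effect of $X$ on $Y$ is s-ID. Yet, as we will show, do-calculus cannot derive it.

We therefore distinguish s-ID from *regular* s-ID, in which the effect must be a differentiable function of the data. We prove the following.

- We characterize regular s-ID on all graphs with latent variables and give a polynomial-time algorithm for it (Theorem 1, Algorithm 1). The effect may be conditional, and the data may include experiments.
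- The same conditions characterize s-ID, in its original sense, on *simply confounded* graphs, which include all DAGs (Theorem 2).
- The s-Hedge test is complete for regular s-ID but incomplete for s-ID (Corollary 1, Proposition 1).
- Deciding s-ID on general graphs is NP-hard (Theorem 3).

| Work | Graphs | Conditional effects, experiments | Result |
|---|---|---|---|
| Abouei et al. (2024a) | DAGs | no | complete for s-ID |
| Abouei et al. (2024b) | all | no | sound for s-ID |
| Theorem 1 | all | yes | complete for regular s-ID |
| Theorem 2 | simply confounded | yes | complete for s-ID |
| Theorem 3 | all | not needed | s-ID is NP-hard |

*Table 1: Results on identification in a sub-population.*

## 2 Preliminaries

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on $\mathbf V^+=\mathbf V\cup\{S\}$, in which $S$ has no children. Every vertex is its own ancestor. We write $Fa(\mathbf T)=\mathbf T\cup Pa(\mathbf T)$. A set is *connected* if the bidirected edges between its members connect it. The *c-components* of a set are its maximal connected subsets.

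In a *model* for $\mathcal G$, each vertex is a function of its parents and of some exogenous variables. The exogenous variables are independent, and two vertices may share one only if a bidirected edge joins them. A function may ignore some of its arguments. The variables in $\mathbf V$ have arbitrary finite domains, and $S$ is binary. A model is *positive* if $P(\mathbf v,S=1)>0$ for all $\mathbf v$.

Let $\mathbf U$ be the shared exogenous variables. For $\mathbf T\subseteq\mathbf V^+$, put

$$
Q[\mathbf T]=\mathbb E_{\mathbf U}\prod_{V\in\mathbf T}P(V\mid Pa(V),\mathbf U),
$$

always evaluated at $S=1$. In a positive model, $Q[\mathbf T]\ge Q[\mathbf V^+]>0$. Two standard facts follow directly from the definition (Tian and Pearl 2002).

- **(Q1)** $Q[\mathbf T]$ depends only on $Fa(\mathbf T)$. It equals the product of $Q[\mathbf C]$ over the c-components $\mathbf C$ of $\mathbf T$.
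- **(Q2)** If $V\in\mathbf T\setminus\{S\}$ has no child in $\mathbf T$, then $\sum_VQ[\mathbf T]=Q[\mathbf T\setminus\{V\}]$.

## 3 The s-ID Problem with Latent Variables

This section states the results and sketches the arguments. Full proofs are in Appendices B and C.

### 3.1 Modeling a Sub-Population and Its Data

Let $\mathbf A$ be the set of ancestors of $S$, including $S$. Fix $m\ge1$ sets $\mathbf E_1,\dots,\mathbf E_m\subseteq\mathbf V\setminus\mathbf A$, and let $\mathbf T_i=\mathbf V^+\setminus\mathbf E_i$. The *data* are the tables

$$
P^s_{\mathbf E_i}(\mathbf V\setminus\mathbf E_i)=\frac{Q[\mathbf T_i]}{\sum_{\mathbf V\setminus\mathbf E_i}Q[\mathbf T_i]}=\frac{Q[\mathbf T_i]}{P(S=1)},\qquad i=1,\dots,m .
$$

They describe experiments on variables that do not affect selection. The *observational case* is $m=1$ and $\mathbf E_1=\varnothing$.

### 3.2 Problem Formulation: s-ID and Regular s-ID

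The target is $P_{\mathbf X}(\mathbf Y\mid\mathbf Z)$, where $\mathbf X,\mathbf Y\subseteq\mathbf V$ and $\mathbf Z\subseteq\mathbf V^+$ are disjoint. The set $\mathbf X$ may contain ancestors of $S$. The choice $\mathbf Z=\{S\}$ gives $P^s_{\mathbf X}(\mathbf Y)$, and larger sets give conditional effects in the sub-population. If $S\notin\mathbf Z$, the target is an effect in the whole population.

**Definition 1.** The target is *s-ID* if any two positive models with the same data agree on it.

It is *regularly s-ID* if, for each choice of domains, some differentiable map sends the data of every positive model to that model's target. The map need only be defined on an open set containing all such data.

Regular s-ID implies s-ID. A do-calculus derivation yields an arithmetic expression in the data whose denominators do not vanish on positive models. Any effect derived in this way is therefore regularly s-ID.

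### 3.3 Conditions for Regular s-Identifiability

Let $\mathbf D$ be the set of ancestors of $\mathbf Y\cup\mathbf Z$ in the graph with $\mathbf X$ deleted. Let $\mathbf R$ be the smallest set with $\mathbf Y\subseteq\mathbf R\subseteq\mathbf D\setminus\mathbf Z$ such that, for every c-component $\mathbf C$ of $\mathbf D$,

$$
Fa(\mathbf C)\cap\mathbf R\ne\varnothing\quad\Longrightarrow\quad Fa(\mathbf C)\cap(\mathbf D\setminus\mathbf Z)\subseteq\mathbf R .
$$

Call $\mathbf C$ *relevant* if $Fa(\mathbf C)$ meets $\mathbf R$. Note that $S\notin\mathbf D\setminus\mathbf Z$.

**Definition 2.** An *obstruction* for $\mathbf C$ in $\mathbf T$ is a connected set $\mathbf F$ with $\mathbf C\subsetneq\mathbf F\subseteq\mathbf T$ such that every vertex of $\mathbf F\setminus(\mathbf C\cup\mathbf A)$ has a child in $\mathbf F$.

**Theorem 1.** *In any ADMG, $P_{\mathbf X}(\mathbf Y\mid\mathbf Z)$ is regularly s-ID if and only if both of the following hold.*

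- **(C1)** *No vertex of $\mathbf R$ has a child in $\mathbf A\setminus\mathbf D$.*
- **(C2)** *Every relevant $\mathbf C$ is contained in some $\mathbf T_i$ in which it has no obstruction.*

*If (C1) fails, the target is not even s-ID.*

*Sketch of proof.* Condition (C2) lets us compute $Q[\mathbf C]/Q[\mathbf C\cap\mathbf A]$ for each relevant $\mathbf C$. Condition (C1) lets us replace the missing factors by $P^s(\mathbf A\setminus\{S\})$.

For necessity, we show that selection can hide a change in the distribution of any of its ancestors. If (C1) fails, such a change alters the target. If (C2) fails, such changes give many curves of models through a single data point. A linear combination of their derivatives vanishes for the data but not for a quantity that would have to be regularly identified. ∎

**Corollary 1.** *In the observational case, the test of Abouei et al. (2024b) succeeds exactly when $P^s_{\mathbf X}(\mathbf Y)$ is regularly s-ID.*

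### 3.4 Conditions for s-Identifiability: Simply Confounded Graphs

**Definition 3.** $\mathcal G$ is *simply confounded* if, in each c-component of $\mathbf V^+$ that is not contained in $\mathbf A$, any two vertices of $\mathbf A\setminus\{S\}$ are joined by a directed edge.

For example, the definition holds whenever no bidirected edge joins $\mathbf A\setminus\{S\}$ to the rest of the graph, however much confounding there is on either side. It also holds whenever at most one vertex of $\mathbf A\setminus\{S\}$ has a bidirected edge.

**Theorem 2.** *If $\mathcal G$ is simply confounded, then $P_{\mathbf X}(\mathbf Y\mid\mathbf Z)$ is s-ID if and only if (C1) and (C2) hold.*

*Sketch of proof.* In these graphs, each perturbation used for Theorem 1 involves at most one hidden change of distribution. The perturbations can then be divided between two models whose data agree exactly. ∎

Every DAG is simply confounded, so Theorem 2 includes the problem solved by Abouei et al. (2024a). For that problem (C2) is automatic, and (C1) takes the place of their separation condition.

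### 3.5 s-Identifiability: General Graphs

Graph (1) violates Definition 3 at the single pair $A_1,A_2$. This is already enough for the conclusion of Theorem 2 to fail. For distributions $\mu_1,\mu_2$ on the domains of $A_1,A_2$, define

$$
P^{\mu}(w,m,x,y)=\sum_{a_1,a_2}P^s(w,m,x,y\mid a_1,a_2)\,\mu_1(a_1)\mu_2(a_2).
$$

**Proposition 1.** *In graph (1) with observational data, $P^s_X(Y)$ is s-ID but not regularly s-ID. Every positive model satisfies*

$$
P^s_x(y)=P_x(y)=\min_{\mu_1}\max_{\mu_2}\ \sum_{w,m}P^\mu(w,m)\,P^\mu(y\mid w,m,x). \tag{2}
$$

Thus both the s-Hedge test and do-calculus are incomplete for s-ID. The next theorem shows that no efficient test can close the gap, unless P = NP.

**Theorem 3.** *Deciding whether $P^s_X(Y)$ is s-ID in a given ADMG is NP-hard. This holds in the observational case with single variables $X$ and $Y$, even if $S$ has no bidirected edges and its parents are parentless and pairwise non-adjacent. The same is true for the target $P_X(Y)$.*

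*Sketch of proof.* We reduce from hypergraph two-colorability. A proper coloring tells us which parents of $S$ to reweight according to the first model and which according to the second, as in the example. If no proper coloring exists, a decision tree certifying this yields a polynomial identity. From that identity we build two models with equal data and different effects. ∎

In particular, unless NP = coNP, failure of s-ID cannot be characterized by a hedge or by any other certificate checkable in polynomial time.

### 3.6 A Sound and Complete Algorithm

**Algorithm 1.**

1. Compute $\mathbf A$, $\mathbf D$ and $\mathbf R$. If (C1) fails, return FAIL.
2. For each relevant $\mathbf C$ and each $i$ with $\mathbf C\subseteq\mathbf T_i$, set $\mathbf T\gets\mathbf T_i$ and $q\gets P^s_{\mathbf E_i}(\mathbf T_i\setminus\mathbf A\mid\mathbf A\setminus\{S\})$. Apply the following rules until neither applies.
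   - **(a)** If $V\in\mathbf T\setminus(\mathbf C\cup\mathbf A)$ has no child in $\mathbf T$, set $q\gets\sum_Vq$ and delete $V$ from $\mathbf T$.
   - **(b)** If $\mathbf T$ is not connected, let $\mathbf T'$ be its c-component containing $\mathbf C$. Order $\mathbf T\setminus\mathbf A$ topologically as $V_1,\dots,V_k$, and let $q_j=\sum_{V_{j+1},\dots,V_k}q$. Set $q\gets\prod_{j:V_j\in\mathbf T'}q_j/q_{j-1}$ and $\mathbf T\gets\mathbf T'$.

   If the final $\mathbf T$ equals $\mathbf C$, set $q_{\mathbf C}\gets q$.
3. If $q_{\mathbf C}$ was never set for some relevant $\mathbf C$, return FAIL.
4. Let $\Gamma=P^s(\mathbf A\setminus\{S\})\prod_{\mathbf C\text{ relevant}}q_{\mathbf C}$. Fix the variables outside $\mathbf R\cup\mathbf X\cup\mathbf Z$ at arbitrary values, and return $\sum_{\mathbf R\setminus\mathbf Y}\Gamma\big/\sum_{\mathbf R}\Gamma$.

Each rule shrinks $\mathbf T$, so the algorithm constructs its formula in polynomial time. By the proofs of Theorems 1 and 2, it is sound and complete for regular s-ID on all ADMGs, and for s-ID on simply confounded ones.

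## 4 Related Work

### Causal Inference in Population

Shpitser and Pearl (2006a,b) and Huang and Valtorta (2006) proved completeness results for unbiased observational data. Lee, Correa, and Bareinboim (2019) and Kivva et al. (2022, 2023) treated collections of experiments. These problems are the case of Theorem 2 in which $S$ is isolated.

Several of our tools come from this literature. The set $\mathbf R$ follows Tian's (2004) decomposition of conditional effects. Lemma 1 combines the parity construction of Shpitser and Pearl (2006a) with the idea, used by Evans (2018), of perturbing the uniform distribution and comparing tangent directions.

Kivva, Novik, and Kiyavash (2026) proved that do-calculus is incomplete when the data are several marginal distributions. Like Proposition 1, their argument compares two models directly and then rules out a well-behaved formula. Our example needs only one joint distribution, observed under selection.

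### Causal Inference in a Sub-Population

The closest works are Abouei et al. (2024a,b). Step 2 of Algorithm 1 is essentially the recursion of the latter paper, and obstructions adapt its s-Hedges. Our additions are the converse, the conditional and experimental settings, and Section 3.5.

For population effects, Correa, Tian, and Bareinboim (2019) state that the algorithm of Bareinboim and Tian (2015) is complete. That algorithm outputs arithmetic expressions. Proposition 1 therefore shows that the statement does not hold when identifiability is defined over strictly positive models, as it is here. We make no claim about other model classes.

Evans and Didelez (2015) use marginal structure to undo selection for generic parameters, whereas (2) holds in every positive model. The property behind (2) is a form of double robustness (Bang and Robins 2005). The colorings in Theorem 3 are related to the disjoint separators problem of Delépine et al. (2026), but our reduction does not use their results.

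### Causal Graph Variations

Chen and Mooij (2026) give a complete algorithm under selection bias for partial ancestral graphs. There, failure means that the effect is not identifiable in *some* graph of an equivalence class. That result does not decide s-ID for a specified ADMG.

## 5 Conclusion and Future Work

With latent variables, identification in a sub-population splits into two questions. Whether a differentiable formula exists is decided by (C1) and (C2). Whether the effect is determined at all has the same answer on simply confounded graphs, but is NP-hard in general.

We have not characterized s-ID on all ADMGs, and we have no upper bound on its complexity. Experiments on ancestors of $S$ also remain to be treated.

# Appendix

## A Additional Examples

Take the DAG with edges $W\to X\to Y\to S$ and $W\to Y$. For $P^s_X(Y)$ we have $\mathbf R=\{W,Y\}$, and the edge $W\to X$ violates (C1). For $P^s_X(Y\mid W)$ we have $\mathbf R=\{Y\}$, and Algorithm 1 returns $P^s(Y\mid X,W)$.

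In graph (1), an experiment on $M$ removes every obstruction. Algorithm 1 then gives

$$
P^s_x(y)=\sum_wP^s_m(w\mid a_1,a_2)\,P^s_m(y\mid w,x,a_1,a_2).
$$

## B Preliminary Lemmas

We build models by *adding signs*. A sign at $V$ is a new coordinate of $V$ with values in $\{-1,1\}$. Its distribution may depend on the existing coordinates of $V$, on the coordinates of its parents, and on new exogenous variables.

Adding a sign at $S$ means that selection now also requires this sign to equal $1$. Signs at $S$ are therefore always evaluated at $1$.

The new exogenous variables are independent of the old ones. Hence adding signs multiplies $Q[\mathbf T]$ by the expected product of the new kernels at the vertices of $\mathbf T$. In the *trivial model*, all variables are constant and $S=1$.

**Lemma 1 (perturbation).** *Fix a positive model, a set $\mathbf B\subseteq\mathbf V^+$, and a positive distribution $\pi_V$ on $\{-1,1\}$ for each $V\in\mathbf B$. Let $\mathbf F_1,\dots,\mathbf F_k\subseteq\mathbf B$ be connected sets with a common vertex. For $V\in\mathbf F_j$, let $g_{j,V}$ be a function of the old coordinates and new signs in $Fa(V)$, with $\sum_{b_V}\pi_V(b_V)g_{j,V}=0$.*

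*For all small $|\varepsilon|$, one can add signs $b_V$, $V\in\mathbf B$, so that the model stays positive and every $Q[\mathbf T]$ is multiplied by*

$$
\prod_{V\in\mathbf T\cap\mathbf B}\pi_V(b_V)\cdot\Big(1+\varepsilon\sum_{j:\mathbf F_j\subseteq\mathbf T}\ \prod_{V\in\mathbf F_j}g_{j,V}\Big).
$$

*The allowed range of $\varepsilon$ does not depend on the original model.*

*Proof.* Choose a bidirected spanning tree of each $\mathbf F_j$. For each edge $e$ of that tree, introduce an independent fair sign $u_{j,e}$ shared by its endpoints. Let $O$ be the common vertex. Put $\eta_{j,V}=\eta>0$ for $V\ne O$, and $\eta_{j,O}=\varepsilon\eta^{1-|\mathbf F_j|}$. Give $b_V$ the kernel

$$
\pi_V(b_V)\Big(1+\sum_{j:V\in\mathbf F_j}\eta_{j,V}\,g_{j,V}\prod_{e\ni V}u_{j,e}\Big).
$$

It sums to one. It is positive if first $\eta$ and then $|\varepsilon|$ is taken small.

Expand the product of these kernels over $\mathbf T\cap\mathbf B$. In each term, a vertex chooses either $1$ or one index $j$. The term survives averaging over the $u_{j,e}$ only if, for each $j$, every edge of the $j$th tree has both or neither of its endpoints choosing $j$. The set of vertices choosing $j$ is then empty or equal to $\mathbf F_j$. Since $O$ chooses at most one index, at most one of these sets is nonempty. This gives the formula. ∎

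**Lemma 2 (hiding a bias).** *Let $V_0\to\dots\to V_k\to S$ be a directed path with $k\ge0$, let $b_0$ be a sign at $V_0$, and let $|\tau|<2^{-k-1}$. One can add signs $b_1,\dots,b_k$ at $V_1,\dots,V_k$, and one at $S$, so that each $Q[\mathbf T]$ is multiplied by a positive function of $b_0,\dots,b_k$ with two properties.*

1. *If $\mathbf T\supseteq\mathbf A$, it equals $\kappa/(1+\tau b_0)$, where the function $\kappa$ does not depend on $\tau$.*
2. *If $\mathbf T$ omits the successor of $V_0$ on the path, it does not involve $b_0$.*

*Proof.* Let $h_j=1+2^j\tau b_j$, so that $h_j>1/2$. Give $b_j$ the kernel

$$
\frac{2+b_{j-1}b_j}{4}\cdot\frac{h_j}{h_{j-1}},
$$

which sums to one over $b_j$. Let the sign at $S$ equal $1$ with probability $1/(2h_k)$. In the product of all these kernels, the factors $h_j$ telescope to $1/h_0$. Only the first kernel involves $b_0$. ∎

**Lemma 3 (enlarging the outcome).** *Every positive model satisfies*

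$$
P_{\mathbf X}(\mathbf R\mid\mathbf Z)=\frac{\prod_{\mathbf C\text{ relevant}}Q[\mathbf C]}{\sum_{\mathbf R}\prod_{\mathbf C\text{ relevant}}Q[\mathbf C]}=\frac{Q[\mathbf D]}{\sum_{\mathbf R}Q[\mathbf D]}. \tag{3}
$$

*If $P_{\mathbf X}(\mathbf Y\mid\mathbf Z)$ is s-ID, then so is $P_{\mathbf X}(\mathbf R\mid\mathbf Z)$. The same holds for regular s-ID.*

*Proof.* By (Q2), $P_{\mathbf X}(\mathbf D)=Q[\mathbf D]$. Factor this by (Q1). The relevant factors involve only $\mathbf R\cup\mathbf X\cup\mathbf Z$, and the other factors do not involve $\mathbf R$. This proves (3).

For the second claim, we add one vertex at a time. Suppose that $\mathbf Y\subseteq\mathbf Y'\subsetneq\mathbf R$ and that $P_{\mathbf X}(\mathbf Y'\mid\mathbf Z)$ is (regularly) s-ID. By minimality of $\mathbf R$, there is a c-component $\mathbf C$ of $\mathbf D$ such that $Fa(\mathbf C)$ contains both some $Y_0\in\mathbf Y'$ and some $W\in\mathbf R\setminus\mathbf Y'$.

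Fix a value $w$ of $W$. Enlarge an arbitrary positive model in three steps.

1. Add an independent fair sign $\beta$ at $Y_0$.
2. Apply Lemma 1 with $\mathbf B=\mathbf F_1=\mathbf C$, uniform $\pi_V$, and a fixed $\varepsilon>0$. Start with $g_{1,V}=b_V$. Attach the factor $\beta$ to one vertex $V\in\mathbf C$ with $Y_0\in Fa(V)$, and the factor $\mathbb 1[W=w]$ to one with $W\in Fa(V)$.
3. For each $V\in\mathbf C$, take a directed path in $\mathbf D$ that starts at $V$ and stops at its first vertex in $\mathbf Y\cup\mathbf Z$. Copy $b_V$ along it, using fresh signs with kernel $(2+bb')/4$. Call the last sign $b_V^*$. For a path of length zero, $b^*_V=b_V$.

These steps multiply each $Q[\mathbf T_i]$ by a fixed positive function. The new data are therefore a differentiable function of the old data.

Apart from the $b_V^*$, no new sign lies at a vertex of $\mathbf Z$. Sum out all new signs except $\beta$ and the $b_V^*$. The new $Q[\mathbf D]$ becomes

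$$
2^{-|\mathbf C|-1}\,Q[\mathbf D]\Big(1+\varepsilon'\beta\,\mathbb 1[W=w]\prod_{V\in\mathbf C}b_V^*\Big),\qquad\varepsilon'=2^{-\ell}\varepsilon,
$$

where $\ell$ is the total length of the paths. Summing over $\beta$ removes the perturbation, so the probability of the conditioning event changes only by a fixed power of two.

Set every $b_V^*=1$. The corresponding marginal of the enlarged model's $P_{\mathbf X}(\mathbf Y'\mid\mathbf Z)$ is then a fixed positive multiple of

$$
P_{\mathbf X}(\mathbf Y'\mid\mathbf Z)+\varepsilon'\beta\,P_{\mathbf X}(\mathbf Y',W=w\mid\mathbf Z),
$$

computed in the original model. By hypothesis, this marginal is a (differentiable) function of the new data, and hence of the old data. Subtract its values at $\beta=1$ and $\beta=-1$. Since $w$ was arbitrary, $P_{\mathbf X}(\mathbf Y',W\mid\mathbf Z)$ is (regularly) s-ID. ∎

**Lemma 4 (reweighting).** *Let $\mathbf J\subseteq\mathbf V$ consist of parentless, pairwise non-adjacent vertices. Reweight the law of the exogenous variables by $\prod_{V\in\mathbf J}\omega_V(V)$, where each $\omega_V\ge0$ has mean one.*

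*For any $\mathbf T\subseteq\mathbf V$, the exogenous variables of distinct c-components of $\mathbf T\cup\mathbf J$ are independent under the new law. Those of a component disjoint from $\mathbf J$ keep their original law.*

*Proof.* Distinct components use disjoint sets of exogenous variables. The vertices of $\mathbf J$ are independent, so the weight is a product of mean-one factors, one for each component. The factor is $1$ for a component disjoint from $\mathbf J$. ∎

We use Lemma 4 together with an elementary fact. Two independent random elements remain independent after conditioning on a function of the first and a function of the second.

## C Proofs of Main Results

### C.1 Proof of Theorem 1

**Sufficiency.** We first check that Step 2 of Algorithm 1 maintains

$$
q=Q[\mathbf T]/Q[\mathbf T\cap\mathbf A].
$$

Since $\mathbf A$ is ancestral, the denominator involves only variables in $\mathbf A$. By (Q2), the identity holds initially and is preserved by rule (a). The same fact shows that $P^s(\mathbf A\setminus\{S\})=Q[\mathbf A]/P(S=1)$ is a marginal of every data table.

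For rule (b), put $\mathbf T^{j}=(\mathbf T\cap\mathbf A)\cup\{V_1,\dots,V_j\}$. If $V_j\in\mathbf T'$, then (Q2) and (Q1) give

$$
\frac{q_j}{q_{j-1}}=\frac{Q[\mathbf T^j]}{Q[\mathbf T^{j-1}]}=\frac{Q[\mathbf T^j\cap\mathbf T']}{Q[\mathbf T^{j-1}\cap\mathbf T']}.
$$

The product of these ratios telescopes to $Q[\mathbf T']/Q[\mathbf T'\cap\mathbf A]$, as required.

Neither rule deletes a vertex of an obstruction contained in $\mathbf T$. When the rules stop, $\mathbf T$ either equals $\mathbf C$ or is itself an obstruction. The algorithm therefore reaches Step 4 exactly when (C1) and (C2) hold.

Assume that they hold. A relevant $\mathbf C$ has no bidirected neighbor $V\in\mathbf A\setminus\mathbf C$, since $\mathbf C\cup\{V\}$ would be an obstruction in every $\mathbf T_i\supseteq\mathbf C$. Let $\mathbf A_0$ be the part of $\mathbf A$ outside the relevant components. By (Q1),

$$
Q[\mathbf A]=Q[\mathbf A_0]\prod_{\mathbf C\text{ relevant}}Q[\mathbf C\cap\mathbf A],
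\qquad\text{so}\qquad
\Gamma=\frac{Q[\mathbf A_0]}{P(S=1)}\prod_{\mathbf C\text{ relevant}}Q[\mathbf C].
$$

Suppose that $V\in\mathbf A$ and $Fa(V)$ meets $\mathbf R$. Then $V\in\mathbf D$, either because $V\in\mathbf R$ or by (C1). The component of $V$ is relevant, so $V\notin\mathbf A_0$. Thus $Q[\mathbf A_0]$ does not involve $\mathbf R$ and cancels in Step 4. By (3), the output is the target. It is built from sums, products and quotients of positive quantities, so it is differentiable.

**Necessity of (C1).** Suppose that $W\in\mathbf R$ has a child in $\mathbf A\setminus\mathbf D$. Add to the trivial model a sign $b_0$ at $W$ with law $(1+\tau b_0)/2$. Apply Lemma 2 to a directed path from $W$ to $S$ whose second vertex is that child.

Since $W\in\mathbf A\subseteq\mathbf T_i$, no $Q[\mathbf T_i]$ depends on $\tau$. However, the ratio of the values of $Q[\mathbf D]$ at $b_0=1$ and $b_0=-1$ is $(1+\tau)/(1-\tau)$. By (3), $P_{\mathbf X}(\mathbf R\mid\mathbf Z)$ is not s-ID. By Lemma 3, neither is the target.

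**Constructing models when (C2) fails.** Let $\mathbf C$ be a relevant component that violates (C2), and choose $W\in\mathbf R\cap Fa(\mathbf C)$. Let $\mathcal I=\{i:\mathbf C\subseteq\mathbf T_i\}$, which may be empty. For each $i\in\mathcal I$, choose an obstruction $\mathbf F_i$ in $\mathbf T_i$. For $I\subseteq\mathcal I$, define

$$
\mathbf F_I=\mathbf C\cup\bigcup_{i\in I}\mathbf F_i,\qquad
\mathbf L_I=\{V\in\mathbf F_I\setminus(\mathbf C\cup\{S\}):V\text{ has no child in }\mathbf F_I\}.
$$

Each $\mathbf F_I$ is connected, and $\mathbf L_I\subseteq\mathbf A':=\mathbf A\setminus(\mathbf C\cup\{S\})$. Since $\mathbf C$ is a c-component of $\mathbf D$, we have $\mathbf F_I\subseteq\mathbf D$ only for $I=\varnothing$. Moreover, for every $i\le m$,

$$
\sum_{I\subseteq\mathcal I}(-1)^{|I|}\,\mathbb 1[\mathbf F_I\subseteq\mathbf T_i]
=\mathbb 1[\mathbf C\subseteq\mathbf T_i]\prod_{j\in\mathcal I}\big(1-\mathbb 1[\mathbf F_j\subseteq\mathbf T_i]\big)=0. \tag{4}
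$$

Choose real numbers $c_I$, and small numbers $\tau_V$ with $\tau_V=0$ outside $\mathbf A'$. Add to the trivial model a fair sign $\beta$ at $W$. Apply Lemma 1 with $\mathbf B=\mathbf V^+$, with $\pi_V(b)=(1+\tau_Vb)/2$, and with the sets $\mathbf F_I$. For each $I$, let $g_{I,V}$ be the product of the factors assigned to $V$ below.

- Every $V\in\mathbf F_I$ receives $b_V-\tau_V$. This ensures mean zero.
- Every $V\in\mathbf F_I\setminus(\mathbf C\cup\mathbf L_I\cup\{S\})$ selects one child in $\mathbf F_I$. That child receives $1/(b_V-\tau_V)$.
- One vertex $V\in\mathbf C$ with $W\in Fa(V)$ receives $c_I\beta$.

Put $\chi=\beta\prod_{V\in\mathbf C}b_V$. Since $b_S=1$, the product of the $g_{I,V}$ is $c_I\chi\prod_{V\in\mathbf L_I}(b_V-\tau_V)$.

Finally, for each $V\in\mathbf A'$, apply Lemma 2 to $b_V$ with parameter $\tau_V$ and fresh signs. This cancels the factor $1+\tau_Vb_V$ in every $Q[\mathbf T_i]$. For all small $|\varepsilon|$ we obtain a positive model, on fixed domains, with

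$$
Q[\mathbf T_i]=p_i\Big(1+\varepsilon\chi\sum_{I:\mathbf F_I\subseteq\mathbf T_i}c_I\prod_{V\in\mathbf L_I}(b_V-\tau_V)\Big). \tag{5}
$$

The positive functions $p_i$ do not depend on $c$, $\tau$ or $\varepsilon$.

Let $\rho$ be the ratio of the values of $Q[\mathbf D]$ at $\beta=1$ and $\beta=-1$, with all other signs equal to $1$. Only $I=\varnothing$ contributes to $Q[\mathbf D]$, so

$$
\rho=\frac{1+\varepsilon c_\varnothing}{1-\varepsilon c_\varnothing}. \tag{6}
$$

By (3), $\rho$ is a ratio of two entries of $P_{\mathbf X}(\mathbf R\mid\mathbf Z)$.

**Necessity of (C2).** Suppose that the target is regularly s-ID. The data are obtained by normalizing the $Q[\mathbf T_i]$. Hence, by Lemma 3, $\rho$ is a differentiable function of $(Q[\mathbf T_i])_i$ near $(p_i)_i$. Let $\Lambda$ be its differential at that point.

Fix $I$. Take $c_I=1$ and all other coefficients zero. Differentiating (5) and (6) at $\varepsilon=0$ gives

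$$
\Lambda\Big(\big(p_i\,\chi\,\mathbb 1[\mathbf F_I\subseteq\mathbf T_i]\prod_{V\in\mathbf L_I}(b_V-\tau_V)\big)_i\Big)=2\cdot\mathbb 1[I=\varnothing].
$$

This holds for all small $\tau$ with the same linear map $\Lambda$, so it is a polynomial identity in $\tau$.

Let $e_I=(p_i\,\chi\,\mathbb 1[\mathbf F_I\subseteq\mathbf T_i])_i$. For $I\neq\varnothing$, comparing coefficients of $\prod_{V\in\mathbf L_I}\tau_V$ gives $\Lambda(e_I)=0$. Since $\mathbf L_\varnothing=\varnothing$, we also get $\Lambda(e_\varnothing)=2$. But (4) says that $\sum_I(-1)^{|I|}e_I=0$. This contradicts the linearity of $\Lambda$. ∎

### C.2 Proof of Corollary 1

Here $\mathbf Z=\{S\}$. The test of Abouei et al. (2024b) has two parts. The first is a separation condition, which they prove necessary for s-ID.

In our notation, the second part considers each c-component $\mathbf C'$ of $\mathbf D\cup\mathbf A$ with $\mathbf C'\setminus\mathbf A\ne\varnothing$. It requires that $\mathbf C'\setminus\mathbf A$ have no s-Hedge. An s-Hedge is a set $\mathbf H$ such that:

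- $\mathbf C'\setminus\mathbf A\subsetneq\mathbf H\subseteq\mathbf V\setminus\mathbf A$;
- $\mathbf H$ lies in one c-component $\mathbf F$ of $\mathbf H\cup\mathbf A$;
- every vertex of $\mathbf H$ has a directed path within $\mathbf H$ to $\mathbf C'\setminus\mathbf A$.

When the test succeeds, their algorithm returns an arithmetic formula, so the effect is regularly s-ID. It remains to show that an s-Hedge violates (C2).

Let $\mathbf C$ be a c-component of $\mathbf D$ that meets $\mathbf C'\setminus\mathbf A$. Every vertex of $\mathbf D\setminus\mathbf A$ has a directed path to $\mathbf Y$ in $\mathbf D\setminus\{S\}$, and so belongs to $\mathbf R$. Hence $\mathbf C$ is relevant.

If $\mathbf C$ has a bidirected neighbor in $\mathbf A\setminus\mathbf C$, adding that neighbor gives an obstruction. Otherwise $\mathbf C=\mathbf C'\subsetneq\mathbf F$. Every vertex of $\mathbf F\setminus(\mathbf C\cup\mathbf A)=\mathbf H\setminus\mathbf C$ has a child in $\mathbf H$, so $\mathbf F$ is an obstruction. ∎

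### C.3 Proof of Theorem 2

By Theorem 1, only the necessity of (C2) remains. We use the construction in C.1, and first arrange that $|\mathbf L_I|\le1$ for all $I$. Let $\mathbf K$ be the c-component of $\mathbf V^+$ containing $\mathbf C$.

- Suppose that $\mathbf K\not\subseteq\mathbf A$. Two vertices of $\mathbf L_I$ would be joined by a directed edge, by Definition 3. This is impossible, because neither has a child in $\mathbf F_I$.
- Suppose that $\mathbf K\subseteq\mathbf A$. Then $\mathbf K\subseteq\mathbf T_i$ for all $i$, and $\mathbf C\neq\mathbf K$ because (C2) fails. Choose one bidirected neighbor $V\in\mathbf K\setminus\mathbf C$ of $\mathbf C$, and take $\mathbf F_i=\mathbf C\cup\{V\}$ for all $i$.

Fix a small $\theta>0$. Define two models with the same sufficiently small $\varepsilon>0$ and the following parameters.

| | $\tau_V$ for $V\in\mathbf A'$ | $c_I$ if $\mathbf L_I\neq\varnothing$ | $c_I$ if $\mathbf L_I=\varnothing$ |
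|---|---|---|---|
| $\mathcal M_1$ | $0$ | $(-1)^{\lvert I\rvert}/\theta$ | $(-1)^{\lvert I\rvert}$ |
| $\mathcal M_2$ | $\theta$ | $(-1)^{\lvert I\rvert}/\theta$ | $0$ |

For each $I$, the summand of (5) in $\mathcal M_1$ minus that in $\mathcal M_2$ equals $(-1)^{|I|}$. By (4), the two models have the same data. By (6), $\rho=(1+\varepsilon)/(1-\varepsilon)$ in $\mathcal M_1$ and $\rho=1$ in $\mathcal M_2$. Lemma 3 now shows that the target is not s-ID. ∎

### C.4 Proof of Proposition 1

The component $\{Y\}$ is relevant, and $\mathbf V$ is an obstruction for it. By Theorem 1, the effect is not regularly s-ID.

Let $Y(x)$ be the value of $Y$ when $X$ is set to $x$. The vertex $Y$ shares no exogenous variable with $A_1$, $A_2$ or $S$, so $P^s_x(y)=P_x(y)$. Also, $P^s(\cdot\mid a_1,a_2)=P(\cdot\mid a_1,a_2)$.

Let $\mu_1^*,\mu_2^*$ be the population laws of $A_1,A_2$, and let $\Phi(\mu_1,\mu_2)$ be the sum in (2). If $\mu_2=\mu_2^*$, then $P^\mu$ arises from the reweighting in Lemma 4 with $\mathbf J=\{A_1\}$. If $\mu_1=\mu_1^*$, it arises with $\mathbf J=\{A_2\}$.

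In either case, $X$ and $Y$ lie in different c-components of $\{W,M,X,Y\}\cup\mathbf J$. Since $W$ and $M$ have no parents, $X$ is independent of $Y(x)$ given $(W,M)$ under the new law. Hence $\Phi$ is the new probability that $Y(x)=y$. By Lemma 4 with $\mathbf T=\{Y\}$, this equals $P_x(y)$. Therefore

$$
\Phi(\mu_1,\mu_2^*)=\Phi(\mu_1^*,\mu_2)=P_x(y)\qquad\text{for all }\mu_1,\mu_2 .
$$

The function $\Phi$ is continuous on a product of simplices. It follows that $\max_{\mu_2}\Phi(\mu_1,\mu_2)\ge P_x(y)$, with equality at $\mu_1=\mu_1^*$. This proves (2), whose right-hand side depends only on $P^s$. ∎

### C.5 Proof of Theorem 3

The following problem is NP-complete (Lovász 1973). Given triples from $\{1,\dots,n\}$, decide whether some coloring $c:\{1,\dots,n\}\to\{+,-\}$ leaves no triple monochromatic. Call such a coloring *proper*. Fix an order within each triple.

**Constructing the graph.** The parents of $S$ are called *switches*. There are *near* switches $A_j,A_j'$ and *far* switches $B_j,B_j'$ for each $j$. There is also a switch $C_e$ for each triple $e$. Certain pairs of switches are *links*.

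- The *inner* links are $A_jA_j'$ for each $j$.
- The *outer* links are $A_jB_j$ and $A_j'B_j'$ for each $j$, together with $C_eA_i$, $C_eA_j'$, $C_eB_k$ and $C_eB_j'$ for each $e=(i,j,k)$.

Links are not edges of the ADMG. Instead, each link has its own *connector* vertex, joined to both ends of the link by bidirected edges.

Add vertices $W_1,W_2,K_1,K_2,X,Y$. Let $\mathbf M_1$ consist of $W_1$ and the inner connectors, and let $\mathbf M_2$ consist of $W_2$ and the outer connectors. For $r=1,2$, add a directed edge from every vertex of $\mathbf M_r$ to $K_r$, and add $K_r\to X\to Y$. Finally, for all $r$ and $j$, add

$$
X\leftrightarrow W_r\leftrightarrow Y,\quad W_1\leftrightarrow A_j,\quad K_1\leftrightarrow A_j',\quad
A_j\leftrightarrow W_2\leftrightarrow A_j',\quad B_j\leftrightarrow K_2\leftrightarrow B_j' .
$$

The graph has linear size and the form stated in the theorem. The vertex $Y$ shares no exogenous variable with $S$ or with a switch, so $P_x^s(y)=P_x(y)$ in every positive model. We show that this effect is s-ID exactly when a proper coloring exists.

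**When a proper coloring exists.** Give $A_j,B_j'$ the color $c(j)$, and give $A_j',B_j$ the opposite color. For $e=(i,j,k)$, either $c(i)\ne c(j)$ or $c(k)\ne c(j)$. So either the two near neighbors of $C_e$ have a common color, or its two far neighbors do. Choose such a pair and give $C_e$ the other color.

No inner link is now monochromatic. Nor is there a monochromatic path of outer links from a near switch to a far switch. Indeed, a shortest such path would be a single link or would have one interior vertex $C_e$, and both cases are excluded.

Let $\mathbf J$ be either color class. In any positive model, let $\tilde P$ be a reweighting on $\mathbf J$ as in Lemma 4, with positive weights. Fix values $k_1,k_2$, and let $O$ be the value of $(X,Y)$ when $(K_1,K_2)$ is set to $(k_1,k_2)$. It is a function of the exogenous variables of $X$ and $Y$. We apply Lemma 4 three times, using that the vertices of $\mathbf M_1\cup\mathbf M_2$ have no parents.

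1. In $\{X,Y,K_1\}\cup\mathbf M_1\cup\mathbf J$, the component of $K_1$ contains only $K_1$, switches $A_j'$, and inner connectors. Hence $K_1\perp O\mid\mathbf M_1$ under $\tilde P$.
2. In $\{X,Y,K_1,K_2\}\cup\mathbf M_1\cup\mathbf M_2\cup\mathbf J$, the component of $K_2$ contains only $K_2$, far switches, switches $C_e$, and outer connectors. Hence $K_2\perp O\mid\mathbf M_1,K_1,\mathbf M_2$ under $\tilde P$.
3. In $\{X,Y\}\cup\mathbf J$, the vertex $Y$ is a component by itself. Hence, given that the first coordinate of $O$ is $x$, the second has law $P_x(Y)$.

The first two statements give the sequential adjustment formula (Pearl and Robins 1995):

$$
\tilde P\big(O=(x,y)\big)=\sum_{\mathbf m_1,\mathbf m_2}\tilde P(\mathbf m_1)\,\tilde P(\mathbf m_2\mid\mathbf m_1,k_1)\,\tilde P(x,y\mid\mathbf m_1,k_1,\mathbf m_2,k_2).
$$

By the third, normalizing over $y$ gives $P_x(y)$. Let $\mathbf N$ be the non-switch vertices of $\mathbf V$. We have shown that $P_x(y)$ is one fixed function of $\tilde P(\mathbf N)$, whichever model and color class are used.

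Now take two positive models with the same $P^s(\mathbf V)$. They have the same $P(\mathbf N\mid\mathbf a)=P^s(\mathbf N\mid\mathbf a)$, where $\mathbf a$ lists the values of the switches. In each model the switches are independent, with laws $\mu_V$ and $\mu_V'$ respectively. Consider

$$
\sum_{\mathbf a}P^s(\mathbf N\mid\mathbf a)\prod_{V\in\mathbf J}\mu'_V(a_V)\prod_{V\notin\mathbf J}\mu_V(a_V).
$$

This is the law of $\mathbf N$ in the first model reweighted on $\mathbf J$. It is also the law of $\mathbf N$ in the second model reweighted on the other color class. The two models therefore have the same $P_x(y)$.

**When no proper coloring exists.** Given any coloring of the switches, the following decision tree finds a monochromatic path of links.

1. Query all near switches. Stop if an inner link is monochromatic.
2. Query all far switches. Stop if some link $A_jB_j$ or $A_j'B_j'$ is monochromatic.
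3. Otherwise, choose a triple $e=(i,j,k)$ for which $A_i,A_j,A_k$ have the same color. Then $C_e$ has near neighbors of both colors and far neighbors of both colors. Query $C_e$, and stop with a monochromatic path from a near switch through $C_e$ to a far switch.

Call a nonempty set $\mathbf J$ of switches *active* if it is the set of switches in some connected $\mathbf F\subseteq\mathbf V$ with the following property: $Y\in\mathbf F$, and every vertex of $\mathbf F\setminus(\mathbf J\cup\{Y\})$ has a child in $\mathbf F$.

At any leaf of the tree, every set $\mathbf J$ of queried switches that contains the path is active. To see this, let $\mathbf F$ consist of $\mathbf J$, the connectors of the path, and $Y,X,W_r,K_r$. Here $r=1$ for a leaf of step 1, and $r=2$ otherwise. The path joins $W_r$ to $K_r$, and every other queried switch is adjacent to one of these two vertices. So $\mathbf F$ is connected. The required children are $K_r$, $X$ and $Y$.

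For $\sigma\in\{+,-\}$, let $\lambda^\sigma(a)=\tfrac12-\sigma a$. Let $\mathcal L^\sigma$ be the linear span of the polynomials $\prod_{V\in\mathbf J}\lambda^\sigma(a_V)$ with $\mathbf J$ active. Applying $\lambda^++\lambda^-=1$ at each query gives

$$
1=\sum_{\text{leaves}}\ \prod_{V\text{ queried}}\lambda^{\mathrm{color}(V)}(a_V).
$$

At a leaf whose path has color $\sigma$, substitute $\lambda^{-\sigma}=1-\lambda^\sigma$ and expand. Every resulting product is indexed by a set of queried switches containing the path, so it belongs to $\mathcal L^\sigma$. Hence

$$
1=f^++f^-,\qquad f^+\in\mathcal L^+,\quad f^-\in\mathcal L^- . \tag{7}
$$

We build two models $\mathcal M^+$ and $\mathcal M^-$ from the trivial model, using Lemma 1 with $\mathbf B=\mathbf V$. In $\mathcal M^\sigma$, each switch has $\pi_V(a)=(2+\sigma a)/4$, under which $\lambda^\sigma$ has mean zero. All other $\pi_V$ are uniform.

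For an active $\mathbf J$ with its set $\mathbf F$, assign factors as follows.

- Each switch $V\in\mathbf J$ receives $\lambda^\sigma(a_V)$.
- The vertex $Y$ receives a chosen multiple of its sign $y$.
- Each other vertex of $\mathbf F$ receives its own sign, and one of its children in $\mathbf F$ receives a second copy of that sign.

The product is the chosen multiple of $y\prod_{V\in\mathbf J}\lambda^\sigma(a_V)$. All these sets $\mathbf F$ contain $Y$, so Lemma 1 realizes $yf$ for any $f\in\mathcal L^\sigma$.

In $\mathcal M^+$, realize $yf^+$. In $\mathcal M^-$, realize $-yf^-$ together with the term $y$ on the set $\{Y\}$. Use the same small $\varepsilon>0$ in both. Finally, in $\mathcal M^\sigma$ set

$$
P(S=1\mid\mathbf a)=\prod_{\text{switches }V}(2+\sigma a_V)^{-1}.
$$

For a common constant $\gamma>0$, we obtain

$$
P^{\mathcal M^+}(\mathbf v,S=1)=\gamma\,(1+\varepsilon yf^+),\qquad
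P^{\mathcal M^-}(\mathbf v,S=1)=\gamma\,\big(1+\varepsilon y(1-f^-)\big).
$$

These are positive, and they are equal by (7). However, $P_x(y)=Q[\{Y\}]$ equals $1/2$ in $\mathcal M^+$ and $(1+\varepsilon y)/2$ in $\mathcal M^-$. The effect is therefore not s-ID, which completes the reduction. ∎
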